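# Limits of repeated weight reduction for 0/1 knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhowmik and Jayaswal extended Weismantel's weight reduction inequalities to $(S,\delta)$ inequalities, which reduce a set $S$ of equally heavy items at once. They also introduced weight division inequalities. We bound what $(S,\delta)$ inequalities can achieve when they are applied repeatedly, to arbitrary valid rows, with coefficients of any size. For a knapsack with six items, no number of rounds yields a facet that one weight division produces.

We then study branch-and-cut proofs, with branching on single variables, that a knapsack equation in $n$ variables has no 0/1 solution. For Jeroslow's equation and cuts with $|S|\le (n-1)/2-D$, the minimum size is $2^{\Theta(D^2/n)}$ up to a factor $O(n)$. With two distinct weights and no bound on $|S|$, $n$ cuts always suffice. Our main result is that there are equations with three fixed (very large) weights that need $2^{\Omega(n)}$ nodes, although one weight division inequality refutes them. This remains true if sequentially up-lifted cover inequalities are also allowed.

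**Keywords:** 0/1 knapsack, Weight reduction inequalities, Weight division inequalities, Branch-and-cut, Lower bounds

## 1 Introduction

Let $N=\{1,\dots,n\}$ be a set of items with positive integer weights $a_j$, and let $b$ be a capacity. The knapsack set is $X=\{x\in\{0,1\}^n: ax\le b\}$, and the knapsack polytope is its convex hull. Weismantel (1997) associated a weight inequality with each pack of items, and obtained weight reduction inequalities by lowering the coefficient of one item in the pack. The $(S,\delta)$ inequalities of Bhowmik and Jayaswal (2025) lower the coefficients of all the heaviest items in the pack, and can strictly dominate Weismantel's. The same authors introduced weight division inequalities. They used both families to describe the polytope when all *light* items, those of weight at most $b/2$, have the same weight.

A solver can use these families far more freely. It can combine constraints and earlier cuts into a new row, complement variables, cut again, and branch. We ask how much the $(S,\delta)$ inequalities gain over Weismantel's in this setting, and whether they can replace weight division.

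Jeroslow (1974) showed that branching on variables takes exponential time on $2\sum_jx_j=n$ with $n$ odd. Basu et al (2022) proved a bound of $\Omega(2^{n/2s})$ on this equation for branching on splits with at most $s\le n/2$ nonzero coefficients. Gu et al (1999) and Hunsaker and Tovey (2005) proved exponential bounds for branch-and-cut with lifted cover inequalities of the given constraint, on knapsacks whose weights grow with $n$.

The bounds of Pudlák (1997) and Dash (2005) allow cuts from combined rows. They also hold for Chvátal–Gomory cuts, so they do not apply to instances that one division solves. The closest comparison of two rules that we know concerns saturation, a special case of the weight inequality. Vinyals et al (2018) showed that resolution simulates saturation on clauses when coefficients are polynomially bounded. Gocht et al (2019) showed that division can be exponentially stronger than saturation in conflict-driven solving. The $(S,\delta)$ inequalities go well beyond saturation: they round any cardinality constraint, and one of them refutes Jeroslow's equation.

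In Section 2, we write every $(S,\delta)$ inequality as at most two rounding steps. In Section 3, we show that with two light weights, repeated $(S,\delta)$ cuts need not reach the knapsack polytope. In Section 4, we determine the trade-off between $|S|$ and proof size on Jeroslow's equation. In particular, Weismantel's inequalities need $2^{\Omega(n)}$ nodes where one $(S,\delta)$ inequality suffices. We also show that $n$ cuts refute every infeasible equation with two distinct weights. In Section 5, we prove that three fixed weights can force $2^{\Omega(n)}$ nodes, with no bound on $|S|$, where one weight division suffices. Throughout, branching is on single variables.

## 2 Weight reduction and rounding steps

A *literal* $\ell_j$ is $x_j$ or $\bar x_j=1-x_j$. We write $\bar\ell_j=1-\ell_j$ and $\ell(A)=\sum_{j\in A}\ell_j$. A *form* is a nonnegative combination of literals on distinct variables. A *row* is an inequality $\sum_ja_j\ell_j\le b$ whose left side is a form. Every linear inequality can be written as a row.

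Given a row, a *pack* is a set $P$ with slack $r=b-a(P)>0$. Let $J=\{j\notin P:a_j>r\}$. Let $S\subseteq P$ consist of items of a common weight $w$, and let $0\le\delta\le r$ with $\delta<w$. For $t>0$, put $u(t)=\min\{\lceil t/w\rceil,|S|+1\}$ and

$$
f(t)=\begin{cases}\min\{t-(u(t)-1)\delta,\ u(t)(w-\delta)\}, & t\le |S|w,\\ t-|S|\delta, & t>|S|w.\end{cases}
$$

The $(S,\delta)$ inequality is

$$
\sum_{i\in P\setminus S}a_i\ell_i+(w-\delta)\ell(S)+\sum_{j\in J}f(a_j-r)\ell_j\le a(P)-|S|\delta. \tag{1}
$$

The case $|S|=1$ is the weight reduction inequality. We include the weight inequality as the case $S=\emptyset$, $\delta=0$, $f(t)=t$. An $(S,\delta)$ *cut* for a set $Q\subseteq[0,1]^n$ is an inequality (1) obtained from any row valid for $Q$.

Bhowmik and Jayaswal take $\delta$ integral and let $S$ be the set of all heaviest items in $P$. Our upper bounds use only such cuts and weight inequalities. Our lower bounds allow the wider definition above.

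The weight division inequality with divisor $p>0$ is

$$
\sum_{a_j\le b/2}\lfloor a_j/p\rfloor\ell_j+\sum_{a_j>b/2}\big(\lfloor b/p\rfloor-\lfloor (b-a_j)/p\rfloor\big)\ell_j\le\lfloor b/p\rfloor. \tag{2}
$$

**Example 1.** Let $Q\subseteq[0,1]^n$ be a rational polytope with $\max_Q\ell(A)=\sigma+\delta/w$, where $\sigma,\delta,w$ are integers and $0<\delta<w$. Take the row $w\ell(A)\le w\sigma+\delta$ and a pack $P=S$ of $\sigma$ items of $A$. Then (1) is a positive multiple of $\ell(A)\le\sigma$. We call this *rounding* $\ell(A)$.

A *refutation* of an equation $ax=b$ is a rooted tree of polytopes with root $\{x\in[0,1]^n:ax=b\}$ and empty leaves. Each internal node either branches on $x_j=0$ and $x_j=1$, or has one child, obtained by adding a cut of a permitted kind. The *size* is the number of nodes. A branch-and-cut proof that $\max\{ax:x\in X\}<b$ becomes a refutation when every node is intersected with $ax=b$. Our lower bounds therefore apply to such proofs as well.

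Let $\sigma\ge0$ be an integer, and let $U=\sum_ju_j\ell_j$ be a form with integer coefficients. A *step of order $\sigma$* passes from a premise to a conclusion in one of two ways.

* **Rounding step.** Let $0<\delta\le w$ and let $s$ be a form. Let $h=\sum_jh_j\ell_j$ be a form in the literals of $U$, with $h_j>0$ only if $u_j>\sigma$. The premise and conclusion are
$$
w(U-\sigma)+h-s\le\delta\qquad\text{and}\qquad C:=(w-\delta)(U-\sigma)+h-s\le0. \tag{3}
$$
* **Integer step.** The conclusion is $U\le\sigma$, and the premise is any row whose 0/1 solutions all satisfy it. Here we put $h=s=0$.

A 0/1 point that satisfies the premise in (3) also satisfies the conclusion. Indeed, the premise reads $C\le\delta(\sigma+1-U)$, which settles the case $U\ge\sigma+1$. If $U\le\sigma$, then $h=0$ and $C\le-s$. The same reading shows that, for any real point $z$,

$$
z\text{ satisfies the premise and }C(z)>0\quad\Longrightarrow\quad U(z)<\sigma+1. \tag{4}
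$$

With $h=0$, (3) is complemented mixed-integer rounding (Marchand and Wolsey, 2001). The term $h$ is in the spirit of mingling (Atamtürk and Günlük, 2010). Integer steps of order at most $n$ include all cover, extended cover and sequentially up-lifted cover inequalities. Inequality (2) is an integer step of order $\lfloor b/p\rfloor$. When steps are permitted in a refutation, the premise must be valid for the node, and the conclusion is added as a cut.

**Proposition 1.** *Every $(S,\delta)$ cut is obtained by at most two successive rounding steps. The first has order $0$. The second, if needed, has order $|S|$, and $u_j=1$ for all $j\in S$.*

*Proof.* Put $t_j=a_j-r$ for $j\in J$, and $T=\sum_{i\in P}a_i\bar\ell_i$. The row implies

$$
\sum_{j\in J}(t_j+r)\ell_j-T\le r. \tag{5}
$$

Choose $w'\ge r$ with $w'\ge a_j$ for all $j$. Then (5) is the premise of a rounding step of order $0$, with $w'$ and $r$ in place of $w$ and $\delta$, and with $U=\ell(J)$, $h=0$ and $s=T+\sum_J(w'-a_j)\ell_j$. Its conclusion is the weight inequality $\sum_Jt_j\ell_j-T\le0$. If $\delta=0$, this is (1).

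Otherwise, combine (5) and the weight inequality with multipliers $\delta/r$ and $1-\delta/r$. Put $u_j=u(t_j)$. Since $f(t_j)+\delta u_j\le t_j+\delta$, we obtain

$$
\sum_{j\in J}\big(f(t_j)+\delta u_j\big)\ell_j-T\le\delta. \tag{6}
$$

Let $e_j=f(t_j)-(w-\delta)u_j$, which is nonpositive when $u_j\le|S|$. Write $e_j^\pm=\max\{\pm e_j,0\}$, and take

$$
\sigma=|S|,\quad U=\ell(S)+\sum_Ju_j\ell_j,\quad h=\sum_Je_j^+\ell_j,\quad s=\sum_Je_j^-\ell_j+\sum_{P\setminus S}a_i\bar\ell_i .
$$

The premise in (3) is then (6), and the conclusion is (1). □

The next proposition drives both size lower bounds.

**Proposition 2.** *Let $z=\lambda v+(1-\lambda)v'$, where $v,v'\in\{0,1\}^n$ and $0<\lambda<1$. Put $\beta=\min\{\lambda/(1-\lambda),(1-\lambda)/\lambda\}$. Suppose that $z$ satisfies the premise of a step of order $\sigma$ and violates its conclusion. After exchanging $v$ and $v'$ if necessary, the following hold.*

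*(i) $U(v')\le\sigma$.*

*(ii) If $v''\in\{0,1\}^n$ satisfies $U(v'')\ge U(v)$, $h(v'')\ge h(v)$ and $s(v'')\le s(v)+\beta s(v')$, then the whole segment $[v,v'']$ violates the premise.*

*Proof.* For a rounding step, (i) follows from (4) and the integrality of $U$. Hence $C(v')\le-s(v')$, and $C(z)>0$ gives $C(v)>\beta s(v')\ge0$. It follows that $C(v'')>0$.

For an integer step, one endpoint, say $v'$, satisfies the premise. This gives (i), and then $U(v'')\ge U(v)>\sigma$.

In both cases the 0/1 points $v$ and $v''$ violate the conclusion. So they violate the premise, and so does every point between them. □

Given a positive integer $W$, list the literals that have positive coefficient in a form by nonincreasing coefficient, breaking ties by index. The first $W$ literals, or all of them if there are fewer, are its *head*. The others are its *tail*.

A refutation of size $M$ has a root-to-leaf path with at most $\log_2M$ branchings, found by always entering the smaller subtree. We call it a *short path*.

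## 3 Facets that repeated reduction never reaches

Start from $\{x\in[0,1]^n:ax\le b\}$. A *round* adds all permitted $(S,\delta)$ cuts for the current set. Let $z=(\frac12,\dots,\frac12)$.

**Proposition 3.** *Suppose that $a(N)=2b$ and that $ax=b$ has no 0/1 solution. If the premise of a rounding step is valid for $Q^*=\operatorname{conv}(X\cup\{z\})$ and its conclusion is not, then $X=\{x\in\{0,1\}^n:U(x)\le\sigma\}$.*

*Proof.* The conclusion holds on $X$, so $C(z)>0$, and $U(z)<\sigma+1$ by (4). Exactly one point of each pair $v$, $\bar v=\mathbf 1-v$ of 0/1 points lies in $X$. Let it be $v$.

Since $z$ is the midpoint of the pair and $C(v)\le0$, we have $C(\bar v)>0$. This forces $U(\bar v)\ge\sigma+1$. Then $U(v)=2U(z)-U(\bar v)<\sigma+1$, so $U(v)\le\sigma$. □

**Theorem 4.** *(i) For $2x(N)\le n$ with $n=2q+1\ge3$, the point $z$ survives any number of rounds of cuts with $|S|<q$.*

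*(ii) For*

$$
4(x_1+x_2+x_3)+2(x_4+x_5+x_6)\le9, \tag{7}
$$

*the point $z$ survives any number of rounds with no bound on $|S|$. It violates the facet-defining weight division inequality $2(x_1+x_2+x_3)+x_4+x_5+x_6\le4$.*

*Proof.* It suffices to show that every permitted cut for $Q^*$ is valid for $Q^*$. If one is not, then one of its steps in Proposition 1 gives $X=\{x\in\{0,1\}^n:U(x)\le\sigma\}$, by Proposition 3. In both instances, each item turns some feasible set into an infeasible one. Hence $U=\sum_ju_jx_j$ with all $u_j\ge1$.

In (i), a set of $q$ items is feasible. So $\sigma\ge q>|S|$, a contradiction.

In (ii), for distinct $i,i'\le3$ the set $\{i',4,5\}$ is feasible and $\{i',4,i\}$ is not. Thus $u_i>u_5\ge1$, and $\sigma\ge u_1+u_2\ge4$. By Proposition 1, at least $\sigma$ coefficients of $U$ equal $1$. But only $u_4,u_5,u_6$ can equal $1$.

The last inequality is (2) with $p=2$, and its left side is $9/2$ at $z$. It is tight at the six linearly independent points given by $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{1,4,5\}$, $\{1,4,6\}$ and $\{1,5,6\}$. □

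**Remark 1.** Instance (7) has two light weights. With one light weight $w$, two rounds give the knapsack polytope. Theorem 7 of Bhowmik and Jayaswal (2025) describes that polytope by nonnegativity, the inequalities (1) with light packs of slack at least $w$ and $\delta=w-1$, the clique inequality on the heavy items, and (2) with $p=w$. Write the last of these as $U\le q$, where $q=\lfloor b/w\rfloor$.

The clique inequality follows from (1) with a lightest heavy item as the pack and $\delta=r$. If that item has weight $b$, it follows from the row itself.

If there are fewer than $q$ light items, then $U\le q$ follows by adding a multiple of the clique inequality to the cut whose pack is the set of all light items. Otherwise, the row and the clique inequality imply $wU\le wq+w-1$. Applying (1) to this row, with $q$ light items as the pack and $\delta=w-1$, gives $U\le q$. For $w=1$ this last cut is not needed.

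## 4 Equations with one or two weights

The following sweep is a simple case of the way cutting plane proofs remove one lattice hyperplane at a time (Cook et al, 1987).

**Proposition 5.** *Let $A,A'$ partition $N$, with the weights constant on each part, and suppose that $ax=b$ has no 0/1 solution. Let $Q\subseteq\{x\in[0,1]^n:ax=b\}$ be a nonempty rational polytope. Put $\alpha=\max_Q\bar x(A)$ and $\alpha'=\max_Qx(A')$. Then $Q$ is made empty by at most $n$ successive $(S,\delta)$ cuts, each with $|S|\le\max\{\alpha,\alpha'\}$.*

*Proof.* On the hyperplane, $x(A')$ is an increasing affine function of $\bar x(A)$. So the two maxima are attained at the same point. If both were integers, the equation would have a 0/1 solution. Round a fractional one as in Example 1, and repeat.

The integer $\lceil\alpha\rceil+\lceil\alpha'\rceil$ is at most $n$ initially. It is positive while the polytope is nonempty, and it decreases with each cut. □

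In particular, $n$ cuts refute any infeasible equation with two distinct weights. We next determine the cost of limiting $|S|$ on Jeroslow's equation.

**Theorem 6.** *Let $n=2q+1\ge3$, and let $D$ be an integer with $0\le D<q$. Let $M(n,D)$ be the minimum size of a refutation of $2x(N)=n$ by $(S,\delta)$ cuts with $|S|\le q-D$. Then*

$$
\tfrac12\exp\big(\lfloor D/6\rfloor^2/n\big)\ \le\ M(n,D)\ \le\ 2n\cdot2^{400D^2/n}.
$$

*Proof.* **Lower bound.** Let $t=\lfloor D/6\rfloor$. We may assume $t\ge1$. By Proposition 1, there is a refutation of size $M\le2M(n,D)$ by steps of order at most $q-D$. Suppose that $M<\exp(t^2/n)$. A short path then has at most $t$ branchings. Fix the variables as on this path, and take $W=4t$.

Call a step on the path *open* if its form $s$ has at least $4t$ literals and no head literal is fixed to $1$. We use the greedy restriction familiar from size–width arguments (Ben-Sasson and Wigderson, 2001). While at most $2t$ variables are fixed, every open step has at least $2t$ unfixed head literals. So some unfixed literal lies in the heads of at least a fraction $t/n$ of the open steps. Fix it to $1$. Since $M(1-t/n)^t<1$, no step is open after at most $t$ such choices.

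Let $Z$ be the set of points of the root polytope that agree with the fixed values. At most $2t\le q$ variables are fixed, so $Z\ne\emptyset$. We show that every node on the path contains $Z$, which contradicts the emptiness of the leaf.

Branchings on the path preserve $Z$. Suppose that the premise of a step holds on $Z$ and its conclusion fails at a vertex of $Z$. This vertex is the midpoint of a cube edge $[v,v']$. Proposition 2 applies with $\beta=1$, and gives $U(v')\le q-D$.

There are $q+1$ coordinates whose flip moves $v$ across the hyperplane. One of them leads to $v'$, and on the other $q$ the points $v$ and $v'$ agree. At most $q-D$ of these $q$ coordinates carry a literal of $U$ that equals $1$ at $v'$. At most $6t-1<D$ of them are fixed or occur in the head of $s$, because a head of $4t$ literals contains a fixed one. Flip a remaining coordinate of $v$ to obtain $v''$.

This flip does not decrease $U$ or $h$. It increases $s$ only if it involves a tail literal of $s$. In that case the increase is at most the coefficient of a head literal fixed to $1$, and hence at most $s(v')$. By Proposition 2, the midpoint of $[v,v'']$ violates the premise. But this midpoint lies in $Z$, a contradiction.

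**Upper bound.** If $D=0$, round $x(N)$. If $D>n/20$, complete enumeration has size less than $2^{n+1}\le2\cdot2^{400D^2/n}$. So assume $1\le D\le n/20$. We use no branching, and we stop if the polytope becomes empty.

First, let $E\subseteq N$ have size $e$ with $D\le e\le2D$. Two cuts give $x(E)\ge1$, as follows. The row

$$
4e\,\bar x(N\setminus E)+(4e-1)\,\bar x(E)\le2en
$$

is valid. Take the pack $E\cup S$, where $S\subseteq N\setminus E$ has $q-e$ items, and take $\delta=r=3e$. The cut is

$$
e\big(\bar x(N\setminus E)-(q-e)\big)\le(4e-1)\,x(E).
$$

On the hyperplane, $x(E)=0$ makes the left side equal to $e/2$. So $x(E)>0$ on the new polytope. Rounding $\bar x(E)$, if necessary, gives $x(E)\ge1$.

Next, put $k=\lceil20D^2/n\rceil\le D$ and $g=\lceil D/k\rceil$, so that $D\le kg\le2D$. Choose $g$ disjoint blocks, each made of $2k$ disjoint groups of $g$ items. Their union $A$ has size $2kg^2\le8D^2/k\le0.4n$.

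For each union $E$ of $j\ge k$ groups from one block, we derive $x(E)\ge j-k+1$. The case $j=k$ was treated above. For $j>k$, add the inequalities for the $j$ unions obtained by omitting one group. This gives $(j-1)x(E)\ge j(j-k)$, so $x(E)>j-k$, and one rounding suffices.

We have used at most $2g4^k$ cuts. All have $|S|\le q-D$, since a block has at most $4D\le q-D$ items. Summing over the blocks gives $x(A)\ge g(k+1)\ge D+1$. Hence $x(N\setminus A)\le q-D$. Also $\bar x(A)\le0.4n\le q-D$, because $n\ge20$.

Proposition 5 completes the refutation. Its size is at most $1+2g4^k+n\le2n\cdot2^{40D^2/n}$. □

**Remark 2.** Polynomial size is thus possible exactly when $D=O(\sqrt{n\log n})$. The case $D=q-1$ shows that weight and weight reduction inequalities need $2^{\Omega(n)}$ nodes, while one cut with $|S|=q$ suffices. On this equation, the advantage of the $(S,\delta)$ inequalities over Weismantel's is exponential.

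## 5 Equations with three weights

Let $m$ be even and $n=3m$. Partition $N$ into classes $N_1,N_2,N_3$ of size $m$. For positive integers $c_1,c_2,c_3$, consider

$$
2c_1x(N_1)+2c_2x(N_2)+2c_3x(N_3)=m(c_1+c_2+c_3)+1. \tag{8}
$$

The weights are even and the right side is odd, so (2) with $p=2$ refutes (8).

The lower bound in Theorem 6 rested on crossing the hyperplane without decreasing $U$. When $|S|$ is unbounded, single flips no longer achieve this. We shall flip small random sets of items instead. Each flip will change the left side of (8) by the same amount, while its effect on any integer form with small average coefficient has median zero, with a margin.

**Proposition 7.** *For every positive integer $\mu$ there are distinct positive integers $c_1,c_2,c_3$, a positive integer $\Gamma$, a number $\eta>0$, and a finitely supported random pair $(g^+,g^-)\in\mathbb Z_{\ge0}^3\times\mathbb Z_{\ge0}^3$ with the following properties.*

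*(i) $c\cdot(g^+-g^-)=\Gamma$ always.*

*(ii) Let $\xi_1,\xi_2,\xi_3$ be integer random variables with $\mathbb E|\xi_k|\le\mu$. Draw $(g^+,g^-)$. Form $\Delta$ by adding $g_k^+$ copies of $\xi_k$ and subtracting $g_k^-$ copies, for $k=1,2,3$, with all copies independent. Then $\Pr[\Delta>0]$ and $\Pr[\Delta<0]$ are both at most $\frac12-\eta$.*

*Proof.* Put $B=2\mu$, $\Gamma=(B^3)!$, $R=8\mu\Gamma$, and

$$
c=\big(R,\ R+1,\ BR+B^2(R+1)\big),\qquad \nu=(B,B^2,-1).
$$

Then $c\cdot\nu=0$. Let

$$
g=\begin{cases}\Gamma(-1,1,0)&\text{with probability }R/(R+1),\\ \Gamma(R,1-R,0)&\text{with probability }1/(R+1).\end{cases}
$$

We always have $c\cdot g=\Gamma$, and yet $\mathbb Eg=(0,\Gamma/(R+1),0)$ is small. Both $\|g\|_1$ and $\|\nu\|_1$ are at most $H=2\Gamma R$.

Independently, draw $L$ vectors, each equal to $0$, $\nu$ or $-\nu$ with probabilities $\frac12,\frac14,\frac14$. The integer $L$ is chosen below. Let $g^+$ and $g^-$ be the sums of the positive parts and of the negative parts of these $L$ vectors and $g$. Then (i) holds.

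For $\omega\in[-\pi,\pi]$, let $\chi_k=\mathbb Ee^{\mathrm i\omega\xi_k}$, so that $|\chi_k-1|\le\mu|\omega|$. For $y\in\mathbb Z^3$, let $\chi^y$ be the product over $k$ of $\chi_k^{y_k}$ if $y_k\ge0$, and of $\overline{\chi_k}^{\,|y_k|}$ otherwise. The characteristic function of $\Delta$ is $\Phi\psi^L$, where

$$
\Phi=\mathbb E_g\,\chi^g,\qquad \psi=\tfrac12(1+\operatorname{Re}\chi^\nu)\in[0,1].
$$

Both $|\Phi-1|$ and $1-\psi$ are at most $H\mu|\omega|$.

For an integer $t$, the average of $\cos t\omega$ over $[-\pi,\pi]$ is $1$ if $t=0$ and $0$ otherwise. The average of $\sin(t\omega)\cot(\omega/2)$ is $\operatorname{sign}t$. This follows from the identity $\sin(t\omega)\cot(\omega/2)=1+2\sum_{j=1}^{t-1}\cos j\omega+\cos t\omega$ for $t\ge1$. The latter integrand is bounded by $2|t|$, so we may take expectations with $t=\Delta$. Using $|\cot(\omega/2)|\le2/|\omega|$, we obtain

$$
\Pr[\Delta=0]-|\mathbb E\operatorname{sign}\Delta|\ \ge\ \frac1{2\pi}\int_{-\pi}^{\pi}\psi^LF\,d\omega,\qquad F=\operatorname{Re}\Phi-\frac{2|\operatorname{Im}\Phi|}{|\omega|}. \tag{9}
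$$

The left side equals $1-2\max\{\Pr[\Delta>0],\Pr[\Delta<0]\}$. Also, $F\ge-1-2H\mu$ for all $\omega\ne0$. Put $\omega_0=1/(8H^2\mu^2)$.

**Claim 7.1.** *$F\ge\frac12$ for $0<|\omega|\le\omega_0$.*

*Proof.* If $z_1,\dots,z_j$ lie in the unit disc and within $\rho$ of $1$, induction on $j$ gives $|\prod_iz_i-1-\sum_i(z_i-1)|\le j^2\rho^2/2$. Apply this to $\chi^g$, and take imaginary parts and expectations. We get

$$
|\operatorname{Im}\Phi|\le\Big|\sum_k\mathbb E[g_k]\operatorname{Im}\chi_k\Big|+\frac{(H\mu\omega)^2}{2}\le\frac{\Gamma\mu|\omega|}{R+1}+\frac{(H\mu\omega)^2}{2}.
$$

Thus $2|\operatorname{Im}\Phi|/|\omega|\le\frac14+\frac18$, while $\operatorname{Re}\Phi\ge\frac78$. □

**Claim 7.2.** *$|\Phi-1|=O(\sqrt{1-\psi})$, with a constant depending only on $\mu$.*

*Proof.* By Markov's inequality, $\Pr[|\xi_k|<B]\ge\frac12$. So $\xi_k$ takes some value $\alpha_k$ with $|\alpha_k|<B$ with probability at least $1/(8\mu)$.

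Put $\varepsilon=1-\psi$. Then $\operatorname{Re}\chi^\nu=1-2\varepsilon$, and so $|\chi^\nu-1|^2\le4\varepsilon$. No entry of $\nu$ is zero, so $|\chi_k|\ge|\chi^\nu|\ge1-2\varepsilon$. Therefore

$$
\frac{|e^{\mathrm i\omega\alpha_k}-\chi_k|^2}{8\mu}\le\mathbb E|e^{\mathrm i\omega\xi_k}-\chi_k|^2=1-|\chi_k|^2\le4\varepsilon .
$$

It follows that $\chi^y=e^{\mathrm i\omega\,y\cdot\alpha}+O(\sqrt\varepsilon)$ whenever $\|y\|_1\le H$. In particular, $e^{\mathrm i\omega\,\nu\cdot\alpha}=1+O(\sqrt\varepsilon)$.

If $\alpha=0$, then $g\cdot\alpha=0$. If $\alpha\ne0$, the bounds $|\alpha_k|<B$ give $0<|\nu\cdot\alpha|<B^3$. Then $\nu\cdot\alpha$ divides $\Gamma$, which divides $g\cdot\alpha$, and $|g\cdot\alpha|\le HB$. In either case $e^{\mathrm i\omega\,g\cdot\alpha}=1+O(\sqrt\varepsilon)$. Hence $\chi^g=1+O(\sqrt\varepsilon)$ for both values of $g$. □

For $|\omega|\ge\omega_0$ we have $F\ge1-(1+2/\omega_0)|\Phi-1|$. The two claims therefore give $\varepsilon_0\in(0,1)$, depending only on $\mu$, such that $F\ge\frac12$ wherever $\psi\ge1-\varepsilon_0$.

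On the interval $|\omega|\le1/(2H\mu L)$ we have $\psi^L\ge\frac12$. For large $L$, Claim 7.1 also gives $F\ge\frac12$ there. So the right side of (9) is at least

$$
\frac1{8\pi H\mu L}-(1+2H\mu)(1-\varepsilon_0)^L .
$$

Fix $L$, depending only on $\mu$, so large that this number is positive, and call the number $2\eta$. □

**Theorem 8.** *For every positive integer $\theta$ there are distinct positive integers $c_1,c_2,c_3$ and $\gamma>0$ such that the following holds for all sufficiently large even $m$. Every refutation of (8) that uses $(S,\delta)$ cuts with no bound on $|S|$, together with steps of order at most $\theta n$, has size at least $2^{\gamma n}$.*

*Proof.* Apply Proposition 7 with $\mu=12\theta$. Let $G$ be the largest value of $\|g^++g^-\|_1$, and put

$$
d=\Big\lfloor\frac{\eta m}{2G^2}\Big\rfloor,\qquad W=\Big\lfloor\frac{\eta d}{10}\Big\rfloor .
$$

Both are $\Theta(n)$. All constants below depend only on $\theta$.

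By Proposition 1, at the cost of doubling the size, we may assume that every cut is a step of order at most $\theta n$. Let $M$ be the size, and fix a short path. We derive a contradiction when $\log_2M$ is at most a sufficiently small constant times $n$.

**A random restriction.** For $i=1,\dots,d$ in turn, draw an independent pair $(g^+,g^-)$. Then choose disjoint sets $T_i^+$ and $T_i^-$ of unused items uniformly at random, subject to $|T_i^\pm\cap N_k|=g_k^\pm$. We call $(T_i^+,T_i^-)$ *switch* $i$.

In each class, fix a uniformly random half of the remaining variables, rounded down, to $1$, and fix the others to $0$. The switches use at most $Gd\le m/4$ items. So each class has at least $m/3$ variables fixed to each value. Given the drawn pairs, the partition of each class into switched items, ones and zeros is uniform among partitions with the given sizes.

For $y\in[0,1]^d$, let $x(y)$ agree with the fixed values, equal $y_i$ on $T_i^+$, and equal $1-y_i$ on $T_i^-$. By Proposition 7(i), the left side of (8) at $x(y)$ is an even integer plus $2\Gamma\sum_iy_i$. So (8) becomes $\sum_iy_i=\tau$, where $2\Gamma\tau$ is an odd integer.

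At $y=(\frac12,\dots,\frac12)$, every class sum is $m/2$ or $(m-1)/2$. Hence $\tau=d/2+O(1)$, and

$$
Z=\Big\{x(y):y\in[0,1]^d,\ \sum_iy_i=\tau\Big\}
$$

is a nonempty subset of the root polytope.

Call a form *regular* if, for every $t$ with $W\le t\le$ its number of literals, at least $t/4$ of its first $t$ literals are fixed to $1$. For a form $U$, let $\Delta_i(U)$ be the change in its tail when $y_i$ goes from $0$ to $1$.

**Claim 8.1.** *Some outcome of the restriction has the following properties.*

*(a) Every variable branched on along the path is fixed to its value on the path.*

*(b) For every step on the path, $U$ and $s$ are regular.*

*(c) For every step on the path in which the tail coefficients of $U$ sum to at most $4\theta n$, at most $(\frac12-\frac\eta4)d$ switches have $\Delta_i(U)>0$, and at most that many have $\Delta_i(U)<0$.*

*Proof.* We may assume $\log_2M\le m/12$. Reveal the branching variables one at a time. Each is fixed to the required value with conditional probability at least $\frac13-\frac1{12}=\frac14$. So (a) has probability at least $M^{-2}$.

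For (b), condition on the drawn pairs. Split the first $t$ literals of a form into six groups, by class and by whether the literal is complemented. The number fixed to $1$ in each group is hypergeometric, and the six means sum to at least $t/3$. If the total is below $t/4$, some group falls short of its mean by at least $t/72$. By the bound of Hoeffding (1963) for sampling without replacement, this has probability at most $6\exp(-2t/72^2)$. Summing over $t\ge W$, a given form fails to be regular with probability $e^{-\Omega(n)}$.

For (c), let $\xi_k$ be the signed coefficient of $x_j$ in the tail of $U$, for a uniform $j\in N_k$. Then $\mathbb E|\xi_k|\le4\theta n/m=\mu$. Generate each item of a switch by drawing from its whole class, and drawing again if the item is already used. The first attempts produce exactly the variable $\Delta$ of Proposition 7. Given the earlier switches, a repeated draw occurs within switch $i$ with probability at most $G^2d/m\le\eta/2$.

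Thus each of the events $\Delta_i(U)>0$ and $\Delta_i(U)<0$ has conditional probability at most $\frac12-\frac\eta2$. Each of the two counts is therefore dominated by a binomial variable. By Hoeffding's bound, (c) fails for a given step with probability at most $2\exp(-\eta^2d/8)$.

Altogether, (b) or (c) fails with probability at most $Me^{-\Omega(n)}$, which is less than $M^{-2}$. □

Fix such an outcome.

**Claim 8.2.** *If the premise of a step on the path holds on $Z$, then so does its conclusion.*

*Proof.* Otherwise the conclusion fails at a vertex of $Z$. This vertex lies between $v=x(y)$ and $v'=x(y')$, where $y,y'\in\{0,1\}^d$ are adjacent and have coordinate sums $\lfloor\tau\rfloor$ and $\lceil\tau\rceil$ in some order. Since $2\Gamma\tau$ is odd, Proposition 2 applies with $\beta\ge1/(2\Gamma)$. It gives $U(v')\le\sigma\le\theta n$.

We first bound the tail of $U$. For each integer $j\ge1$, the literals with coefficient at least $j$ form an initial segment of the list. If this segment meets the tail, then by regularity at least a quarter of it is fixed to $1$. Summing over $j$, the tail coefficients add up to at most $4U(v')\le4\theta n$. So (c) applies to $U$.

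Moreover, if $U$ has a tail, then some head literal is fixed to $1$. Its coefficient, and hence every tail coefficient, is at most $\sigma$. Thus $h$ involves only head literals of $U$.

Suppose that $\sum_iy_i=\lceil\tau\rceil$. Then $d/2+O(1)$ switches have $y_i=1$. At most $(\frac12-\frac\eta4)d$ of them have $\Delta_i(U)>0$. At most $2W\le\eta d/5$ of them contain a variable from the head of $U$ or of $s$. At least $\eta d/20-O(1)>0$ switches remain. Set one of them to $0$, and call the resulting point $v''$. If instead $\sum_iy_i=\lfloor\tau\rfloor$, the same count gives a switch that avoids both heads and has $y_i=0$ and $\Delta_i(U)\ge0$. We set it to $1$.

In both cases $U(v'')\ge U(v)$ and $h(v'')=h(v)$, and the segment $[v,v'']$ meets $Z$. Let $s_*$ be the largest tail coefficient of $s$, or $0$ if $s$ has no tail. Regularity gives $s(v')\ge Ws_*/4$. For large $n$ we have $W\ge8\Gamma G$, so

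$$
s(v'')-s(v)\le Gs_*\le\frac{s(v')}{2\Gamma}\le\beta s(v').
$$

By Proposition 2, the segment $[v,v'']$ violates the premise. This is impossible, since it meets $Z$. □

By (a) and Claim 8.2, every node on the path contains $Z$. So the leaf is nonempty, a contradiction. □

**Remark 3.** Theorem 8 is optimal in two respects. Complete enumeration has size less than $2^{n+1}$, so the exponent has the right order. By Proposition 5, three weights cannot be replaced by two. The theorem permits cover, extended cover and sequentially up-lifted cover inequalities from all valid rows, and every weight division inequality with right side at most $\theta n$. The restriction to branching on variables is essential, since branching on the three class sums refutes (8) with $O(n^3)$ nodes.

## 6 Conclusions and future directions

In branch-and-cut with branching on variables, one $(S,\delta)$ inequality can replace an exponentially large proof by weight reduction inequalities. In turn, one weight division inequality can replace an exponentially large proof by $(S,\delta)$ inequalities. For knapsack equations, the first gap appears with one weight, and the second first appears with three. Without branching, repeated $(S,\delta)$ cuts reach the knapsack polytope when there is one light weight, and can fail to reach it when there are two.

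The weights in Theorem 8 do not depend on $n$, but they are very large, and our constant $\gamma$ is very small. It would be useful to find a small hard triple, or to characterize the hard triples. We also leave open whether three fixed weights can stay hard when lift-and-project cuts are allowed.
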